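# INDEFINITE LOCAL PRECONDITIONERS FOR THE MASSOR METHOD AND THE RADON–HURWITZ NUMBERS

Claude

*Autonomous unpublished manuscript*

**Abstract** The MASSOR method accepts any nonsingular symmetric Schur complement preconditioner $Q$, but converges only if $Q$ is definite. We study the cost of this restriction when the Schur complement is spectrally equivalent to an operator of order $1$ or $-1$ on a periodic grid with $N^d$ points and $r$ components. The matrix $Q$, respectively $Q^{-1}$, has a stencil of fixed width with arbitrary variable coefficients. The best MASSOR factor is then $1-\Theta(N^{-1/4})$, even if the unknowns may be reordered. Reversing the sign of $Q$ after each step makes indefinite $Q$ usable. We prove that, in the grid ordering, this gives a mesh-independent factor for some $Q$ if and only if $2\mid r$ when $d=1$, and if and only if $4\mid r$ when $d=2$. The obstruction comes from vector fields on spheres, and our criterion is exact for all $d\equiv0,1,2,4\pmod 8$. Folding the grid removes the obstruction for every $d$ and $r$, with a tridiagonal matrix when $d=1$.

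**Keywords** Saddle point problem, MASSOR method, indefinite preconditioner, lower bound, Radon–Hurwitz number.

**MSC(2010)** 65F08, 65F10, 65F50.

## 1. Introduction

We are concerned with the saddle point problem

$$
\begin{pmatrix}A&B\\-B^{\mathrm T}&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}p\\-q\end{pmatrix},\tag{1.1}
$$

in which $A\in\mathbb R^{m\times m}$ is symmetric positive definite and $B\in\mathbb R^{m\times n}$ has rank $n$. Its Schur complement is $S=B^{\mathrm T}A^{-1}B$. When $y$ lives on a boundary or an interface, $S$ typically behaves like an operator of order $\pm1$. The Lagrange multiplier treatment of Dirichlet conditions [3] is the standard case.

The SOR-like method of Golub, Wu and Yuan [8] was followed by many variants with more parameters [4, 12, 17]. Li and Ma [11] introduced the MASSOR method, which can be written as

$$
\begin{cases}
x^{(k+\frac12)}=(1-\omega_1)x^{(k)}-\omega_1A^{-1}(By^{(k)}-p),\\
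y^{(k+1)}=y^{(k)}+\tau Q^{-1}(B^{\mathrm T}x^{(k+\frac12)}-q),\\
x^{(k+1)}=(1-\omega_2)x^{(k+\frac12)}-\omega_2A^{-1}(By^{(k+1)}-p),
\end{cases}\tag{1.2}
$$

where

$$
\omega_1=\frac{\omega}{\alpha+\omega},\qquad \omega_2=\frac{\omega}{\alpha(1-\omega)},\qquad \tau=\frac{\omega}{1-\beta\omega}+\frac{\omega}{1-\omega+\beta\omega}.
$$

They allow $Q$ to be any nonsingular symmetric matrix, and test a tridiagonal one. Their convergence theorem covers positive definite and negative definite $Q$. Tuning the parameters cannot beat the GSOR factor of [4] (see Theorem 2.1, and compare [12, 17]). So further gains in the convergence factor must come from $Q$, and the indefinite case is the one left untreated.

For operators of order $\pm1$, mesh-independent definite preconditioners are known [5, 7, 16], but they are not local. Greenbaum and Rodrigue [10] optimized definite preconditioners of fixed sparsity numerically. Chan and Mathew [6] obtained condition number $O(N^{1/2})$ by tridiagonal probing of a model interface with $N$ points.

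Here we ask when a local symmetric preconditioner of arbitrary inertia can be mesh-independent. We work on periodic grids, with fixed stencil width and exact solves with $A$. The main result is a lower bound, Theorem 3.1, which assumes no smoothness or translation invariance of the stencil. Together with a construction, it shows that for $d=1,2$ the answer in the grid ordering is yes exactly when $2^d$ divides the number of components.

Several ingredients are borrowed. For constant-coefficient pencils, the link with vector fields on spheres is that of Adams, Lax and Phillips [2]. Our first construction is Wilson's lattice Dirac operator [18]. The lower bound resembles the theorem of Nielsen and Ninomiya [13], which assumes translation invariance and uses a different invariant. Our second construction uses the flip with which Pestana and Wathen [14] symmetrize Toeplitz matrices. Alternating signs amounts to iterating with $(Q^{-1}S)^2$, an idea close to [5, 16] and to cyclic step sizes [9]. To our knowledge, Theorem 3.1 and the resulting classification are new.

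Section 2 describes the alternating method and the class of problems. Section 3 contains the lower bounds and the constructions. Examples follow in Section 4, and conclusions in Section 5.

## 2. The alternating MASSOR method

**The alternating MASSOR method.** Fix $\alpha,\beta,\omega$ and a nonsingular symmetric $Q$. For $k=0,1,2,\ldots$, perform (1.2) with $(-1)^kQ$ in place of $Q$.

The eigenvalues $\mu$ of $Q^{-1}S$ are real, and their signs are given by the inertia of $Q$. Put

$$
\chi(Q,S)=\frac{\max|\mu|}{\min|\mu|}=\operatorname{cond}_2(S^{-1/2}QS^{-1/2}).
$$

**Theorem 2.1.** *Let $\chi=\chi(Q,S)$, and optimize over $\alpha,\beta,\omega$ and the nonzero multiples of $Q$.*

**(a)** *If $Q$ is indefinite, the MASSOR iteration matrix always has spectral radius at least $1$. If $Q$ is definite, the least spectral radius is $(\sqrt\chi-1)/(\sqrt\chi+1)$.*

**(b)** *For any inertia of $Q$, the least spectral radius of two steps of the alternating method is $(\chi-1)/(\chi+1)$.*

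**Proof.** Put $h=(1-\omega_1)(1-\omega_2)$ and $\gamma=(1-h)\tau$. Errors $(x,0)$ with $B^{\mathrm T}x=0$ are multiplied by $h$ in each step. The remaining errors split into invariant planes $\{(aA^{-1}Bv,\,bv)\}$ with $Q^{-1}Sv=\mu v$. On such a plane, a step with $\pm Q$ acts on $(a,b)$ as $X_2Z_\pm X_1$, where

$$
X_i=\begin{pmatrix}1-\omega_i&-\omega_i\\0&1\end{pmatrix},\qquad Z_\pm=\begin{pmatrix}1&0\\\pm\tau\mu&1\end{pmatrix},\qquad X_1X_2=\begin{pmatrix}h&h-1\\0&1\end{pmatrix}.
$$

Hence one step with $Q$, and two alternating steps, have the respective characteristic polynomials

$$
\lambda^2-(1+h-\gamma\mu)\lambda+h,\qquad \lambda^2-(1+h^2-\gamma^2\mu^2)\lambda+h^2.
$$

Suppose the roots of the first have modulus at most $\rho\in(0,1)$. Then $|h|\le\rho^2$ and $|1+h-\gamma\mu|\le\rho+h/\rho$, so

$$
(1-\rho)^2\le(1-\rho)(1-h/\rho)\le\gamma\mu\le(1+\rho)(1+h/\rho)\le(1+\rho)^2.
$$

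Thus all $\mu$ have the same sign and $\chi\le(1+\rho)^2/(1-\rho)^2$. Conversely, if $h=\rho^2$ and $\gamma\mu\in[(1-\rho)^2,(1+\rho)^2]$, both roots have modulus $\rho$.

The choice $\omega=\beta=\frac12$, $\alpha\ge1$ gives every $h\in[0,1)$, and rescaling $Q$ adjusts $\gamma\mu$. This proves (a). Replacing $(h,\gamma\mu)$ by $(h^2,\gamma^2\mu^2)$ proves (b). □

We now fix the class of problems. Let $\Omega=(\mathbb Z/N\mathbb Z)^d$ with $N\ge2$, let $\delta=1/N$, and identify $\mathbb R^n$ with the functions $\Omega\to\mathbb R^r$. Let $(T_ku)(z)=u(z+e_k)$, and put

$$
D_k=T_k-I,\qquad L=\sum_{k=1}^dD_k^{\mathrm T}D_k,\qquad H=(L+\delta^2I)^{1/2}.
$$

A real matrix $G$ is **$w$-local** if

$$
(Gu)(z)=\sum_{|j|_\infty\le w}G_j(z)u(z+j)
$$

with arbitrary $r\times r$ blocks $G_j(z)$. It is **$w$-local in some ordering** if this holds after a symmetric permutation of its rows and columns. We consider two types of problem, with $c_1,c_2>0$ independent of $N$:

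- **Type I:** $c_1H\le S\le c_2H$, and the local matrix is $G=Q$.
- **Type II:** $c_1H^{-1}\le S\le c_2H^{-1}$, and the local matrix is $G=Q^{-1}$.

Write $\chi(G)=\chi(G,H)$. Replacing the second argument of $\chi$ by a spectrally equivalent matrix changes $\chi$ by at most the ratio of the equivalence constants. Also $\chi(Q,S)=\chi(Q^{-1},S^{-1})$. Therefore, for both types,

$$
(c_1/c_2)\,\chi(G)\le\chi(Q,S)\le(c_2/c_1)\,\chi(G).\tag{2.1}
$$

## 3. Convergence with local preconditioners

In this section $c,C>0$ depend only on $d,r,w$. Since $\chi\ge1$, we may assume in the lower bounds that $N$ is large. We begin with two lemmas.

For $r=2^{4a+b}\cdot(\text{odd})$ with $0\le b\le3$, the Radon–Hurwitz number is $\operatorname{rh}(r)=8a+2^b$.

**Lemma 3.1.** **(a)** (Hurwitz, Radon [15]) *There are $\operatorname{rh}(r)-1$ anticommuting real skew-symmetric $r\times r$ matrices with square $-I$.*

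**(b)** *If $d\ge\operatorname{rh}(r)$ and $K_1,\dots,K_d$ are real skew-symmetric $r\times r$ matrices, then $\sum_k\nu_kK_kv=0$ for some unit vectors $\nu\in\mathbb R^d$ and $v\in\mathbb R^r$.*

**Proof of (b).** Otherwise the maps $v\mapsto K_kv$ are $d$ pointwise linearly independent tangent vector fields on the unit sphere of $\mathbb R^r$. By Adams' theorem [1], there are at most $\operatorname{rh}(r)-1$ such fields. □

We expand complex grid functions as $f(z)=\sum_\xi\hat f(\xi)e^{\mathrm i\xi\cdot z}$, where $\xi\in(2\pi/N)\mathbb Z^d\cap(-\pi,\pi]^d$. The symbol of $H$ is

$$
\sigma(\xi)=\Big(\delta^2+4\sum_k\sin^2(\xi_k/2)\Big)^{1/2}.
$$

It is even and comparable to $|\xi|+\delta$, and it satisfies $\sigma(\xi+\eta)\le\sigma(\xi)+\sigma(\eta)$.

For an integer $\ell\in[N^{1/4},N^{1/2}]$, define

$$
\|u\|_H^2=u^*Hu,\qquad\|f\|_-^2=f^*H^{-1}f,\qquad\|f\|_\ell^2=f^*(H+\ell^{-1}I)^{-1}f\le\ell\|f\|^2.
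$$

For matrix-valued $f$, the squared norms are summed over the columns, and $|\cdot|$ is the Frobenius norm. Since $\|H\psi\|^2=\sum_k\|D_k\psi\|^2+\delta^2\|\psi\|^2$, every $\psi$ supported on $O(\ell^d)$ points satisfies

$$
\psi^*(H+\ell^{-1}I)\psi\le C\ell^{d-1}[\psi]^2,\qquad\text{where }[\psi]=\|\psi\|_\infty+\ell\max_k\|D_k\psi\|_\infty.\tag{3.1}
$$

Let $W=\{z:|z|_\infty\le(r+2)\ell\}$. Fix $\zeta:\Omega\to[0,1]$ equal to $1$ on $W$, vanishing outside the cube of twice the size, and with $[\zeta]\le C$. Write $\zeta_s=\zeta(\cdot-s)$, and let $\mathbb E_s$ denote the average over $s\in\Omega$.

**Lemma 3.2.** **(a)** *For scalar $\psi$, we have $\|\psi f\|_\ell\le C[\psi]\,\|f\|_\ell$.*

**(b)** *If $f$ is supported in $s+W$ and $\sum_zf(z)=0$, then $\|f\|_-\le C\|f\|_\ell$.*

**(c)** *For every $f$, we have $\mathbb E_s\|f\zeta_s\|_\ell^2\le C\ell^d\sum_\xi|\hat f(\xi)|^2/\sigma(\xi)$.*

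**Proof.** (a) Let $P=(H^2+\ell^{-2}I)^{1/2}$, which is equivalent to $H+\ell^{-1}I$ within a factor $\sqrt2$. Let $X$ be multiplication by $\bar\psi$. The discrete product rule gives $\|PXP^{-1}\|\le C[\psi]$. The number $\|P^{1/2}XP^{-1/2}\|^2$ is the spectral radius of $X^*PXP^{-1}$, so it is at most $C[\psi]^2$. Now take adjoints.

(b) For $|\xi|>1/\ell$ the two norms have comparable weights, and $\hat f(0)=0$. For $0<|\xi|\le1/\ell$, write

$$
N^d\hat f(\xi)=\sum_zf(z)\psi(z),\qquad\psi=\zeta_s\,(e^{-\mathrm i\xi\cdot z}-e^{-\mathrm i\xi\cdot s}),\qquad[\psi]\le C\ell|\xi|.
$$

By (3.1) and the Cauchy–Schwarz inequality, $|\hat f(\xi)|^2\le CN^{-2d}\ell^{d+1}|\xi|^2\|f\|_\ell^2$. There are at most $C(N/\ell)^d$ such frequencies. Their contribution $N^d\sum|\hat f|^2/\sigma$ is therefore at most $C\|f\|_\ell^2$.

(c) The norm is translation invariant, so averaging removes the cross terms:

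$$
\mathbb E_s\|f\zeta_s\|_\ell^2=\sum_\xi|\hat f(\xi)|^2\,\|e^{\mathrm i\xi\cdot z}\zeta\|_\ell^2.
$$

Subadditivity gives $\sigma(\xi)\le(\sigma(\xi+\eta)+\ell^{-1})(1+\ell\sigma(\eta))$. Hence, by (3.1),

$$
\sigma(\xi)\,\|e^{\mathrm i\xi\cdot z}\zeta\|_\ell^2\le\|\zeta\|^2+\ell\|\zeta\|_H^2\le C\ell^d.\qquad\square
$$

We can now prove the main lower bound.

**Theorem 3.1.** *Let $G$ be nonsingular, symmetric and $w$-local, with any inertia.*

**(a)** *If $d\ge\operatorname{rh}(r)$, then $\chi(G)\ge c(\log N)^{1/8}$.*

**(b)** *If $r=1$, or if $d=1$ and $r$ is odd, then $\chi(G)\ge cN^{1/4}$. For $d=1$ and even $N$, this order is attained with $w=1$.*

**Proof.** Scale $G$ so that $\|H^{-1/2}GH^{-1/2}\|=1$, and write $\chi=\chi(G)$. Then

$$
\chi^{-1}\|u\|_H\le\|Gu\|_-\le\|u\|_H,\tag{3.2}
$$

and all blocks $G_j(z)$ are bounded by $C$. We shall find a wave packet $u$ for which $Gu$ is small.

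*Step 1: the coefficients of $G$.* Define

$$
V=\sum_jG_j,\qquad F_k=\sum_jj_kG_j=K_k+Y_k,
$$

with $K_k(z)$ skew-symmetric and $Y_k(z)$ symmetric. Applying (3.2) to constant functions gives

$$
\sum_\xi|\hat V(\xi)|^2/\sigma(\xi)\le C\delta.\tag{3.3}
$$

Symmetry of $G$ means $G_j(z)^{\mathrm T}=G_{-j}(z+j)$. It follows that

$$
2Y_k(z)=\sum_jj_k\big(G_j(z)-G_j(z-j)\big),\qquad V(z)-V(z)^{\mathrm T}=\sum_j\big(G_j(z)-G_j(z-j)\big).\tag{3.4}
$$

Put $g(\xi)^2=\sum_j|\hat G_j(\xi)|^2$, so that $\sum_\xi g(\xi)^2\le C$. The first identity gives $|\hat Y_k(\xi)|\le C|\xi|g(\xi)$, whence

$$
\sum_\xi|\hat Y_k(\xi)|^2/\sigma(\xi)\le C.\tag{3.5}
$$

*Step 2: freezing the coefficients.* Define

$$
E(\ell)=\sum_k\sum_{\xi\ne0}|\hat K_k(\xi)|^2\min\Big\{\ell^2|\xi|^2,\frac1{\ell|\xi|}\Big\},\qquad\varepsilon=\delta\ell+\ell^{-1}+E(\ell).
$$

Let $K_k^\flat$ be the part of $K_k$ with frequencies $|\xi|\le1/\ell$. It is real and skew-symmetric, and $\mathbb E_s|K_k^\flat(s)|^2\le C$.

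Lemma 3.2(c) gives $\mathbb E_s\|(K_k-K_k^\flat)\zeta_s\|_\ell^2\le C\ell^{d+1}E(\ell)$. By Parseval's identity, we also have

$$
\mathbb E_s\|(K_k^\flat-K_k^\flat(s))\zeta_s\|_\ell^2\le\ell\sum_z\zeta(z)^2\sum_{|\xi|\le1/\ell}|\hat K_k(\xi)|^2|e^{\mathrm i\xi\cdot z}-1|^2\le C\ell^{d+1}E(\ell).
$$

Apply Lemma 3.2(c) to $V$ and $Y_k$ as well, using (3.3) and (3.5). By Markov's inequality there is a point $s$ at which the matrices $\bar K_k=K_k^\flat(s)$ satisfy $|\bar K_k|\le C$ and

$$
\|V\zeta_s\|_\ell^2+\ell^{-2}\sum_k\|(F_k-\bar K_k)\zeta_s\|_\ell^2\le C\ell^{d-1}\varepsilon.\tag{3.6}
$$

*Step 3: the wave packet.* Lemma 3.1(b) provides unit vectors $\nu,v$ with $\sum_k\nu_k\bar K_kv=0$. Under the hypotheses of (b), we even have $\bar K_kv=0$ for all $k$.

Let $\Lambda_0\le\Lambda\le\sqrt\ell$, where $\Lambda_0$ is a large constant. Choose a grid frequency $\theta$ with $|\theta-\Lambda\nu/\ell|\le C/N$. Fix a nonzero smooth function $\varphi_0$ supported in $(0,1)^d$, and put

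$$
\varphi(z)=\sum_{i=0}^ra_i\,\varphi_0\Big(\frac{z-s}\ell-ie_1\Big),\qquad\psi=e^{\mathrm i\theta\cdot z}\varphi,\qquad u=\psi v.
$$

The condition $\sum_z(Gu)(z)=0$ consists of $r$ homogeneous linear equations in $r+1$ unknowns $a_i$. Take a solution with $\max|a_i|=1$. The functions $u$, $D_ku$ and $Gu$ are supported in $s+W$.

The bumps have disjoint supports, so $\|\varphi\|^2\ge c\ell^d$. Subadditivity of $\sigma$ and (3.1) give, for $\Lambda_0$ large enough,

$$
\|u\|_H^2\ge\sigma(\theta)\|\varphi\|^2-\|\varphi\|_H^2\ge c\Lambda\ell^{d-1}.\tag{3.7}
$$

Second differences of $u$ are $O(\Lambda^2/\ell^2)$. Discrete Taylor expansion therefore gives

$$
Gu=Vu+\sum_k(F_k-\bar K_k)D_ku+\mathcal R+\sum_k\bar K_kD_ku,\tag{3.8}
$$

where $\mathcal R$ is supported in $s+W$ and $|\mathcal R|\le C\Lambda^2/\ell^2$.

We have $[\psi]\le C\Lambda$ and $[D_k\psi]\le C\Lambda^2/\ell$. By Lemma 3.2(a) and (3.6), the first two terms of (3.8) have squared $\ell$-norm at most $C\Lambda^4\ell^{d-1}\varepsilon$. So does the third, because $\|\mathcal R\|_\ell^2\le C\Lambda^4\ell^{d-3}$.

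For the last term, note that

$$
D_k\psi=\mathrm i\Lambda\nu_k\psi/\ell+O(1/\ell),
$$

since $\Lambda^2\le\ell$. The leading part cancels by the choice of $\nu$ and $v$. So this term has squared $\ell$-norm at most $C\ell^{d-1}$, and it vanishes in case (b).

Lemma 3.2(b), (3.2) and (3.7) now yield

$$
\chi^{-2}\le C(\Lambda^3\varepsilon+\Lambda^{-1}),\qquad\text{and in case (b)}\qquad\chi^{-2}\le C\Lambda^3\varepsilon.\tag{3.9}
$$

*Step 4: choice of the scale.* Summing over all powers of two gives $\sum_\ell E(\ell)\le C\sum_{k,\xi}|\hat K_k(\xi)|^2\le C$. Hence some power of two in $[N^{1/4},N^{1/2}]$ has $\varepsilon\le C/\log N$. Taking $\Lambda=(\log N)^{1/4}$ in (3.9) proves (a).

For (b), take $\ell=\lfloor N^{1/2}\rfloor$ and $\Lambda=\Lambda_0$. If $r=1$, then $E(\ell)=0$. If $d=1$, the second identity in (3.4) shows that the Fourier coefficients of $V-V^{\mathrm T}$ are $\mathrm i\xi\hat F_1(\xi)+O(\xi^2g(\xi))$. Thus, for $\xi\ne0$,

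$$
|\hat K_1(\xi)|^2\le C|\hat V(\xi)|^2/\xi^2+C\xi^2g(\xi)^2.
$$

The minimum in the definition of $E(\ell)$ is at most $\ell|\xi|$ and at most $1/(\ell|\xi|)$. Using these two bounds for the two terms, together with (3.3), gives $E(\ell)\le C(\delta\ell+\ell^{-1})$. So $\varepsilon\le CN^{-1/2}$, and (3.9) gives the bound in (b).

Finally, let $d=1$, let $N$ be even, and let $J$ be multiplication by $(-1)^z$. The matrix $G=J(\sqrt\delta\,I+T_1-T_1^{\mathrm T})$ is symmetric and maps frequency $\xi$ to $\xi+\pi$. The squared singular values of $H^{-1/2}GH^{-1/2}$ are

$$
\frac{\delta+4\sin^2\xi}{\sigma(\xi)\sigma(\xi+\pi)}.
$$

The denominator is comparable to $\delta+|\sin\xi|$, so these values lie in $[c\sqrt\delta,C]$. Hence $\chi(G)\le CN^{1/4}$. □

The next theorem shows that the arithmetic condition and the grid ordering both matter.

**Theorem 3.2.** **(a)** *If $r$ is even and $d\le\operatorname{rh}(r/2)$, there is a symmetric $1$-local $G$ with $\chi(G)\le\sqrt{d+\delta}$.*

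**(b)** *For all $d$ and $r$, there is a symmetric $G$ with $\chi(G)\le C$ that is $1$-local when each grid axis is listed in the folded order $0,1,-1,2,-2,\ldots$ For $d=1$ it is tridiagonal on each component, and $\chi(G)\le\sqrt{1+\delta}$.*

**Proof.** (a) Take matrices $J_1,\dots,J_{d-1}$ of order $r/2$ from Lemma 3.1(a), and set

$$
\Gamma_0=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad\Gamma_k=\begin{pmatrix}0&J_k\\J_k&0\end{pmatrix}\ (0<k<d),\qquad\Gamma_d=\begin{pmatrix}0&I\\-I&0\end{pmatrix}.
$$

These matrices anticommute, and $\Gamma_1,\dots,\Gamma_d$ are skew-symmetric with square $-I$. With $L$ and $T_k$ acting on scalar functions, define

$$
G=\Gamma_0\otimes\big(\delta I+\tfrac12L\big)+\tfrac12\sum_{k=1}^d\Gamma_k\otimes(T_k-T_k^{\mathrm T}).
$$

This matrix is symmetric and commutes with $H$. Put $l_k=1-\cos\xi_k$ and $l=\sum_kl_k\le2d$. The symbol of $G^2$ is the scalar

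$$
(\delta+l)^2+\sum_k\sin^2\xi_k=\sigma^2+2\delta l+\Big(l^2-\sum_kl_k^2\Big).
$$

The bracket lies in $[0,2(d-1)l]$, and $2l\le\sigma^2$. Hence $H^2\le G^2\le(d+\delta)H^2$, which proves (a).

(b) We treat each component separately. On one axis, let $T$ be the shift and let $(Ru)(z)=u(-z)$. Both $R$ and $RT$ are symmetric. They induce the maps $z\mapsto-z$ and $z\mapsto1-z$, each of which moves a point by at most one place in the folded order. Define

$$
G^{(0)}=4\delta,\qquad G^{(k)}=R(I-T)\otimes I+\tfrac14R\otimes G^{(k-1)},\qquad G=G^{(d)}.
$$

Then $G$ is symmetric and $1$-local after folding. By induction, $\|G^{(k)}\|\le8/3$.

The matrix $M=\frac14I\otimes G^{(k-1)}$ has norm at most $2/3$ and commutes with $L_k=(2I-T-T^{\mathrm T})\otimes I$. Since $R$ is orthogonal,

$$
(G^{(k)})^2=(G^{(k)})^{\mathrm T}G^{(k)}=M^2+(I+M)L_k.
$$

Induction gives $cH^2\le G^2\le CH^2$. For $d=1$ we have $G^2=\delta^2I+(1+\delta)L$, so $H^2\le G^2\le(1+\delta)H^2$.

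By operator monotonicity of the square root, $|G|=(G^2)^{1/2}$ is spectrally equivalent to $H$, with the square roots of these constants. Since $\chi(G,|G|)=1$, both bounds follow. □

For comparison we add an elementary bound, which shows that reordering does not help a definite matrix. Its order is the one attained by probing [6].

**Theorem 3.3.** *If $G$ is symmetric, definite and $w$-local in some ordering, then $\chi(G)\ge cN^{1/2}$. This order is attained by $G=L+\delta I$.*

**Proof.** Scale $G$ so that $\chi^{-1}H\le G\le H$. Let $z_i\in\Omega$ be the grid point to which the ordering assigns the $i$th unknown. The vectors $u_\theta=n^{-1/2}(e^{\mathrm i\theta\cdot z_i})_{i=1}^n$ are orthonormal, and $u_0$ is constant. By locality,

$$
u_\theta^*Gu_\theta=\frac1n\sum_{i,i'}G_{ii'}\cos\big(\theta\cdot(z_i-z_{i'})\big)\le u_0^*Gu_0+C|\theta|^2\le\delta+C|\theta|^2.
$$

Consider the $\mathcal N\ge cN^{d/2}$ frequencies with $|\theta|\le\sqrt\delta$. For a small constant $c'>0$, at most $\mathcal N/2$ eigenvalues of $H$ lie below $c'\sqrt\delta$. Ky Fan's minimum principle gives $\sum_\theta u_\theta^*Hu_\theta\ge c\,\mathcal N\sqrt\delta$. Therefore $\chi^{-1}c\sqrt\delta\le C\delta$.

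For $G=L+\delta I$, the ratio of symbols $(\sigma^2-\delta^2+\delta)/\sigma$ lies in $[\sqrt\delta,C]$. □

**Corollary 3.1.** *Fix $d$, $r$ and $w\ge1$, and consider problems of Type I or II as $N\to\infty$. Optimize over the parameters and over nonsingular symmetric $G$.*

**(a)** *Among $G$ that are $w$-local in some ordering, the best MASSOR factor is $1-\Theta(N^{-1/4})$. The best factor of the alternating method stays bounded away from $1$.*

**(b)** *Let $d\equiv0,1,2,4\pmod8$. Among $w$-local $G$, the best factor of the alternating method stays bounded away from $1$ if and only if $d<\operatorname{rh}(r)$. This means $2\mid r$ for $d=1$, and $4\mid r$ for $d=2$.*

**Proof.** By Theorem 2.1 and (2.1), part (a) follows from Theorems 3.3 and 3.2(b).

The dimensions in (b) are exactly the numbers $d=\operatorname{rh}(2^j)$, $j\ge0$. For such $d$, the inequality $d<\operatorname{rh}(r)$ is equivalent to $2^{j+1}\mid r$, which is the hypothesis of Theorem 3.2(a). If it fails, Theorem 3.1(a) applies. □

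**Remark 3.1.** The lower bounds concern $\chi$, and through it the two iterations of Theorem 2.1. They are not lower bounds for Krylov methods, which can exploit clustering and asymmetry of the spectrum.

## 4. Examples

The values in this section come from exact formulas.

**Example 4.1.** Let $A$ be the $(2d+3)$-point Laplacian on $(\mathbb Z/N\mathbb Z)^{d+1}$ plus $\delta^2I$, acting on $r$ components. Let $B$ extend a function on the slice $z_{d+1}=0$ by zero. Then (1.1) imposes Dirichlet values on the slice by Lagrange multipliers.

Define $\kappa>0$ by $2\sinh(\kappa/2)=\sigma(\xi)$. The symbol of $S$ is

$$
\frac1N\sum_{j=0}^{N-1}\frac1{2\cosh\kappa-2\cos(2\pi j/N)}=\frac{\coth(N\kappa/2)}{\sigma\sqrt{4+\sigma^2}}.
$$

Since $\sigma\ge1/N$, we have $N\kappa/2>0.49$. Hence

$$
(4+4d+\delta^2)^{-1/2}H^{-1}\le S\le1.11\,H^{-1},
$$

and the problem is of Type II.

For $d=1$, take $Q^{-1}=R((1+\delta)I-T)$, which has at most two nonzero entries per row. For all $N\ge10$ we get $\chi(Q,S)<3.3$. With optimal parameters, the alternating method has convergence factor below $0.74$ per step. The unmodified method does not converge with this $Q$ for any parameters, because $Q$ is indefinite.

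**Example 4.2.** For $d=1$, replace $B$ by $B((1+\delta)I-T)^{\mathrm T}$. This multiplies the symbol of $S$ by $\delta^2+4(1+\delta)\sin^2(\xi/2)$, so the problem is of Type I. The matrix $Q=R((1+\delta)I-T)$ is tridiagonal after folding, and the bounds $3.3$ and $0.74$ hold again.

Table 1 collects the results for curves and surfaces.

**Table 1.** Least value of $\chi(Q,S)$ for a fixed stencil width.

| | Definite, any ordering | Symmetric, grid ordering | Symmetric, folded ordering |
|---|---|---|---|
| $d=1$, $r$ odd | $\Theta(N^{1/2})$ | $\Theta(N^{1/4})$ for even $N$ | $O(1)$ |
| $d=1$, $r$ even | $\Theta(N^{1/2})$ | $O(1)$ | $O(1)$ |
| $d=2$, $r=1$ | $\Theta(N^{1/2})$ | $\ge cN^{1/4}$ | $O(1)$ |
| $d=2$, $4\nmid r$ | $\Theta(N^{1/2})$ | $\ge c(\log N)^{1/8}$ | $O(1)$ |
| $d=2$, $4\mid r$ | $\Theta(N^{1/2})$ | $O(1)$ | $O(1)$ |

## 5. Conclusions

For Schur complements of order $\pm1$ on periodic grids, the restriction to definite local preconditioners limits MASSOR to the factor $1-\Theta(N^{-1/4})$. With alternating signs and a folded grid, an indefinite local preconditioner gives a mesh-independent factor. In the grid ordering, this is possible on curves exactly when $r$ is even, and on surfaces exactly when $4\mid r$.

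Two questions remain open. For $d\equiv3,5,6,7\pmod8$, we have not decided the even values of $r$ with $\operatorname{rh}(r/2)<d<\operatorname{rh}(r)$, the smallest case being $d=3$, $r=4$. We also do not know the true growth rate in Theorem 3.1(a), for instance when $d=2$ and $r=3$.
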